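# A SHORT PROOF OF THE STRONG CONSISTENCY OF ORTHOGONAL SERIES DENSITY ESTIMATES UNDER STRONG MIXING

Claude

*Autonomous unpublished manuscript*

## Abstract

Ahmad [1] stated that the orthogonal series density estimate, formed from a uniformly bounded orthonormal system and a stationary strong mixing sample, is uniformly strongly consistent under one summability condition on the truncation point and the mixing numbers. We give a short proof under the same condition, using only convexity, the Borel–Cantelli lemma and the ergodic theorem. Two conventions implicit in [1] are made explicit: the block length times the number of blocks is $O(n)$, and the expansion of the density converges uniformly. Neither can be omitted. The exponential inequality behind the original argument is not used, and an example shows that it is false. Strong consistency in $L^2$, and that of two estimates of $\int f^2(x)dx$, follow without uniform convergence of the expansion.

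*AMS subject classification:* Primary 62G07; Secondary 60G10, 60F15.

*Key words and phrases:* Orthogonal series, density estimation, strong mixing, martingale differences, ergodic theorem.

## 1. Introduction

Estimation of a density through its orthogonal expansion goes back to Cencov [4]; see also Schwartz [15]. Let $\phi_0,\phi_1,\ldots$ be real orthonormal functions on an interval, with $|\phi_j(x)|\le C$ for all $j$ and $x$. Let $f$ be a square integrable density on that interval such that, in $L^2$,

$$f(x)=\sum_{j=0}^\infty\theta_j\phi_j(x),\qquad \theta_j=\int f(x)\phi_j(x)dx. \tag{1.1}$$

For a sequence $\{X_i\}$ of random variables write $\mathcal G_i=\sigma(X_i,X_{i+1},\ldots)$.

DEFINITION 1.1 (Rosenblatt [13]). The sequence $\{X_i\}$ is *strong mixing* with mixing numbers $\alpha(\ell)$ if $\alpha(\ell)\to0$ and

$$|\mathrm P(AB)-\mathrm P(A)\mathrm P(B)|\le\alpha(\ell)$$

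for all $i,\ell\ge1$, $A\in\sigma(X_1,\ldots,X_i)$ and $B\in\mathcal G_{i+\ell}$.

Throughout, $\{X_i\}$ is strictly stationary and strong mixing, with marginal density $f$. Given positive integers $q=q(n)\to\infty$, the estimate is

$$\hat f(x)=\sum_{j=0}^{q}\hat\theta_j\phi_j(x),\qquad \hat\theta_j=n^{-1}\sum_{i=1}^n\phi_j(X_i). \tag{1.2}$$

The main result of Ahmad [1], his Theorem 3.1, asserts that $\sup_x|\hat f(x)-f(x)|\to0$ with probability one (w.p. 1) if there are positive integers $m=m(n)$ and $p=p(n)$ such that, with $K=2\sqrt e$,

$$\sum_{n=1}^\infty e^{-\varepsilon p/q^2}[1+K\alpha(m)]^{p}<\infty\qquad\text{for every }\varepsilon>0. \tag{1.3}$$

Two conventions are used there without appearing in the statement. First, $m$ and $p$ describe a division of the sample into blocks, with $n=2mp$ in the proofs and $mp\le n$ in the corollaries. We require only $mp=O(n)$. Second, formula (3.2) of [1] takes the partial sums of (1.1) to converge uniformly. We shall see that this is necessary for the conclusion.

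The argument of [1] rests on a blocking inequality which fails for strong mixing sequences (Remark 3.2), and we know of no other proof under (1.3). The proof below uses no blocks and no coupling. It splits $\phi_j(X_i)$ into its conditional expectation given the observations at least $\ell$ steps ahead, and a martingale difference.

Splittings of this kind are due to Gordin [10] and McLeish [12]. The closest earlier work is that of de Jong [6] and Chen and White [5], who combine them with exponential martingale inequalities to prove strong laws; [5] includes applications to series estimates. The particular device here is to *let the lag $\ell$ depend on the coefficient $j$ and not on the sample size $n$*. The conditional expectations for all the coefficients then add up to one stationary sequence with small mean, and a single application of the ergodic theorem disposes of them.

Section 2 contains the only lemma. Section 3 proves the theorem and its $L^2$ counterpart, and gives the counterexamples. Section 4 treats the functional $\Delta(f)=\int f^2(x)dx$.

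## 2. Basic lemma

Both bounds below are classical in substance. The first combines the argument of Azuma [2] with the averaging over residue classes in Hoeffding [11], Section 5. For the second see Dvoretzky [9] or McLeish [12]. We prove both.

LEMMA 2.1. *Let $g$ be a Borel function with $|g|\le C$, and let $\ell\ge1$. Put*

$$\xi_i=g(X_i)-\mathrm E(g(X_i)\mid\mathcal G_{i+\ell}),\qquad Z_i=\mathrm E(g(X_i)\mid\mathcal G_{i+\ell})-\mathrm E\,g(X_i),$$

*and $M_n=n^{-1}\sum_{i=1}^n\xi_i$. Then*

$$\mathrm E\,e^{t|M_n|}\le2e^{4C^2t^2\ell/n}\qquad(t\ge0,\ n\ge\ell), \tag{2.1}$$

$$\mathrm E|Z_i|\le4C\alpha(\ell). \tag{2.2}$$

PROOF. Since $|\xi_i|\le2C$ and $\mathrm E(\xi_i\mid\mathcal G_{i+\ell})=0$, convexity gives, for real $s$,

$$\mathrm E(e^{s\xi_i}\mid\mathcal G_{i+\ell})\le\cosh(2Cs)\le e^{2C^2s^2}.$$

For $1\le r\le\ell$ let $S_r=\xi_r+\xi_{r+\ell}+\cdots$, the indices not exceeding $n$. There are at most $2n/\ell$ terms, and each $\xi_i$ is $\mathcal G_i$-measurable. Conditioning on $\mathcal G_{r+\ell},\mathcal G_{r+2\ell},\ldots$ in turn yields $\mathrm E\,e^{sS_r}\le e^{4C^2s^2n/\ell}$. As $M_n$ is the average of the $\ell$ variables $\ell S_r/n$, convexity gives $\mathrm E\,e^{\pm tM_n}\le e^{4C^2t^2\ell/n}$, and (2.1) follows.

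Next let $B=\{Z_i>0\}\in\mathcal G_{i+\ell}$. Since $\mathrm E\,Z_i=0$,

$$\mathrm E|Z_i|=2\,\mathrm E(Z_i1_B)=2\,\mathrm{Cov}(g(X_i),1_B)=2\int_{-C}^C\mathrm{Cov}(1_{\{g(X_i)>y\}},1_B)\,dy\le4C\alpha(\ell).\qquad\square$$

## 3. Strong consistency of $\hat f(x)$

We use Birkhoff's ergodic theorem in the following form (Durrett [8], Section 7.2): *if $\{R_i\}$ is strictly stationary and $\mathrm E|R_1|<\infty$, then $n^{-1}\sum_{i=1}^nR_i$ converges w.p. 1 to a random variable with mean $\mathrm E\,R_1$.*

THEOREM 3.1. *In the setting of Section 1, suppose that (1.3) holds with $mp=O(n)$. Then*

$$D_n=\sum_{j=0}^{q}|\hat\theta_j-\theta_j|\to0\quad w.p.\ 1. \tag{3.1}$$

*Consequently, if the series (1.1) converges to $f$ uniformly, then*

$$\sup_x|\hat f(x)-f(x)|\to0\quad w.p.\ 1. \tag{3.2}$$

*More precisely, (3.2) holds if and only if $\sum_{j=0}^{q(n)}\theta_j\phi_j\to f$ uniformly.*

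PROOF. For $0<\varepsilon\le1$ the terms of (1.3) are eventually less than one, so that $1+K\alpha(m)<e^{\varepsilon/q^2}\le1+2\varepsilon/q^2$. Also $[1+K\alpha(m)]^p\ge1$ and $p=O(n/m)$. Hence (1.3) implies

$$q^2\alpha(m)\to0,\qquad\sum_{n=1}^\infty e^{-\varepsilon n/(mq^2)}<\infty\quad\text{for every }\varepsilon>0. \tag{3.3}$$

Fix $\delta>0$, and let $\ell_j$ be the least positive integer with $\alpha(\ell_j)\le\delta/(j+1)^2$. For all large $n$, (3.3) gives $\alpha(m)\le\delta/(q+1)^2$ and $m\le n$, and therefore

$$\ell_j\le m\le n\qquad(0\le j\le q). \tag{3.4}$$

Let $M_{jn}$ and $Z_{ji}$ be the variables of Lemma 2.1 for $g=\phi_j$ and $\ell=\ell_j$. Then $\hat\theta_j-\theta_j=M_{jn}+n^{-1}\sum_{i=1}^nZ_{ji}$, so

$$D_n\le W_n+n^{-1}\sum_{i=1}^nR_i,\qquad\text{where}\quad W_n=\sum_{j=0}^q|M_{jn}|,\quad R_i=\sum_{j=0}^\infty|Z_{ji}|. \tag{3.5}$$

Consider $W_n$ first. By convexity, (2.1) and (3.4), for large $n$ and all $t\ge0$,

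$$\mathrm E\,e^{tW_n/(q+1)}\le\frac1{q+1}\sum_{j=0}^q\mathrm E\,e^{t|M_{jn}|}\le2e^{4C^2t^2m/n}.$$

Markov's inequality with $t=\varepsilon n/(8C^2m(q+1))$ gives

$$\mathrm P[W_n\ge\varepsilon]\le2\exp\left\{-\frac{\varepsilon^2n}{16C^2m(q+1)^2}\right\}.$$

Since $q+1\le2q$, this is summable by (3.3). Thus $W_n\to0$ w.p. 1 by the Borel–Cantelli lemma.

The sequence $\{R_i\}$ does not involve $n$. By stationarity of $\{X_i\}$, $R_i$ is w.p. 1 the same function of $(X_i,X_{i+1},\ldots)$ for every $i$, so $\{R_i\}$ is stationary. By (2.2),

$$\mathrm E\,R_1\le4C\delta\sum_{j=0}^\infty(j+1)^{-2}\le8C\delta.$$

The ergodic theorem and (3.5) now give $\mathrm E(\limsup_nD_n)\le8C\delta$. As $\delta$ is arbitrary, (3.1) follows.

The remaining assertions hold because $\sup_x|\hat f(x)-\sum_{j=0}^q\theta_j\phi_j(x)|\le CD_n$. $\square$

COROLLARY 3.1. *Let (1.1) converge uniformly. Then (3.2) holds in each of the following cases:*

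(a) *condition (1.3) holds with $m=[n^\lambda]$ and $p=[n^{1-\lambda}]$ for some $0<\lambda<1$;*

(b) *the $X_i$ are independent and $\sum_ne^{-\varepsilon n/q^2}<\infty$ for every $\varepsilon>0$.*

PROOF. In (a), $mp\le n$. In (b), take $\alpha\equiv0$, $m=1$ and $p=n$. $\square$

THEOREM 3.2. *If (1.3) holds with $mp=O(n)$, then $\int[\hat f(x)-f(x)]^2dx\to0$ w.p. 1, whether or not (1.1) converges uniformly.*

PROOF. By orthonormality the integral equals

$$\sum_{j\le q}(\hat\theta_j-\theta_j)^2+\sum_{j>q}\theta_j^2\le D_n^2+\sum_{j>q}\theta_j^2,$$

and both terms on the right tend to zero w.p. 1. $\square$

The next two remarks play no part in the proofs. Both use the system $\phi_0=1$, $\phi_j(x)=\sqrt2\cos\pi jx$ on $[0,1]$.

*Remark 3.1.* Neither convention can be omitted, even for independent observations.

Let $f$ equal $2$ on $[0,\frac12)$, $1$ at $\frac12$, and $0$ on $(\frac12,1]$. Then (1.1) converges at every point, and (1.3) holds with $m=1$, $p=n$ and $q=[n^{1/4}]$. But $\hat f$ is continuous, so $\sup_x|\hat f(x)-f(x)|\ge1$ for every $n$.

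If $p$ were unrestricted, the choice $p=nq^2$ would make every $q(n)$ admissible. Take $f=1$. For each $n$ we have $\sum_{j\ge1}\hat\theta_j^2=\infty$, since the empirical measure has no density. Hence $q(n)$ can be chosen so large that $\int(\hat f-f)^2>1$ with probability at least $\frac12$, and (3.2) fails.

*Remark 3.2.* Lemma 2.1 of [1] asserts that, for a stationary strong mixing sequence bounded by $C$ with mean $\mu$, and for $n=2mp$ with $m,p\to\infty$, the sample mean satisfies

$$\mathrm P[\bar X-\mu\ge t]\le2e^{-pt^2/(2C^2)}[1+K\alpha(m)]^p. \tag{3.6}$$

Its proof treats a bound of the type (2.2), valid in the mean, as if it held w.p. 1. To see that (3.6) is false, consider a Markov chain of the kind used by Doukhan, Massart and Rio [7]. From $x\in(0,1]$ it stays at $x$ with probability $1-x$, and otherwise moves to an independent point with density $2y$. The uniform law is invariant. The chain is aperiodic and regenerates at every move, so it is Harris recurrent, and a stationary chain with these properties is strong mixing (Bradley [3], Section 3).

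For the stationary chain $f=1$ and $\theta_1=0$, while

$$\mathrm P[\hat\theta_1\ge1]\ge\mathrm P[X_1=\cdots=X_n\le\tfrac14]\ge\int_0^{1/4}(1-x)^{n-1}dx\ge\frac1{4n}.$$

Applied to $\{\phi_1(X_i)\}$ with $m=p=k$ and $n=2k^2$, (3.6) would give $1/(8k^2)\le2e^{-k/8}$ for all large $k$, which is impossible.

For this chain (1.3) holds with $m=p=[\sqrt n]$ when $q$ grows slowly enough. Yet $\sup_x|\hat f(x)-f(x)|\ge|\hat\theta_1|$, so $\sum_n\mathrm P[\sup_x|\hat f(x)-f(x)|\ge1]=\infty$. Theorem 3.1 therefore cannot be proved by showing that these probabilities are summable, as is attempted in [1]. This is why the ergodic theorem enters.

## 4. Application to the estimation of $\int f^2(x)dx$

Let $F_n$ be the empirical distribution function. Two estimates of $\Delta(f)$ are considered in [1]: the estimate $\tilde\Delta(f)=\int\hat f^2(x)dx$ of Schüler and Wolff [14], and $\hat\Delta(f)=\int\hat f(x)dF_n(x)$.

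THEOREM 4.1. *The two estimates coincide. If (1.3) holds with $mp=O(n)$, they converge to $\Delta(f)$ w.p. 1.*

PROOF. Both equal $\sum_{j=0}^q\hat\theta_j^2=\|\hat f\|_2^2$, the first by orthonormality and the second because $\int\phi_j\,dF_n=\hat\theta_j$. By Theorem 3.2,

$$\big|\,\|\hat f\|_2-\|f\|_2\big|\le\|\hat f-f\|_2\to0\quad\text{w.p. 1}.\qquad\square$$
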